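# A Polynomial Size LP Relaxation with Constant Integrality Gap for the Knapsack Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial size linear programming relaxation for the metric knapsack median problem whose integrality gap is at most 21. It uses auxiliary variables, and its constraints depend only on the facility costs, the budget and the number of clients. The metric and the demands appear only in the objective function, and nothing about the optimal solution is guessed. The relaxation can be constructed and rounded in polynomial time, without violating the budget.

No description of the knapsack polytope would suffice by itself: the gap of the natural relaxation stays unbounded after adding every valid knapsack inequality and many rounds of the Sherali–Adams hierarchy. We introduce an exponential family of inequalities which does bound the gap, and show that a small LP implies all of them up to a factor $1-\varepsilon$.

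## 1 Problem Definition

In the knapsack median problem, clients and facilities lie in a metric space. Each client has a demand and each facility has an opening cost. We must open facilities of total cost at most a budget $B$, so as to minimize the demand-weighted distance from the clients to the open facilities. Unit costs give the $k$-median problem.

For $k$-median and matroid median, the natural LP relaxation has constant integrality gap [CGTS02, KKN+11]. For knapsack median its gap is unbounded. Kumar [Kum12] obtained the first constant factor approximation by going around this obstacle. His algorithm guesses the optimal value, and uses the guess, the metric and the demands to forbid certain assignments. As he points out, even the modified LP can have unbounded gap, and part of the cost is charged to the guess. The later LP-based algorithms also begin by guessing and pruning. This leaves a basic question: does knapsack median have a good relaxation in the sense that $k$-median does, namely one small polytope which works for all metrics and all demands?

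We show that it does. Given only the opening costs, the budget and the number of clients, we construct a polynomial size LP with auxiliary variables. For every metric and all demands, every feasible point can be rounded to a solution which respects the budget and costs at most 21 times as much (Corollary 4.1).

There are two difficulties. First, the problem contains *minimum knapsack*, in which one seeks a cheapest set of items of total size at least a given requirement. Bazzi, Fiorini, Huang and Svensson [BFHS17] asked whether minimum knapsack has a polynomial size, objective-independent relaxation with constant gap. Our construction has to provide one (Corollary 3.1).

Second, understanding the knapsack polytope is not enough. Suppose we require the vector of open facilities to lie in the convex hull of the sets which respect the budget. With $n$ facilities, the gap can still be $N/2$ after $\lfloor n/(8N)\rfloor$ rounds of the Sherali–Adams hierarchy, for any $N\ge2$ (Proposition 3.1). The reason is that a client needs *some* facility from a nearby group, and the groups are determined by a metric which the constraints do not see.

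Our contribution is the relaxation. The constant 21 does not improve the known approximation ratios, and the polynomial bounding the size has large degree.

### 1.1 Related Work

Charikar et al. [CGTS02] gave the first constant factor approximation for $k$-median. The ratio has since fallen to $2+\varepsilon$ [CGL+25], and a recent preprint reaches $1+2/e+\varepsilon$ [Ope26]. For knapsack median, Krishnaswamy et al. [KKN+11] showed that knapsack cover inequalities leave the gap unbounded. Kumar's ratio was improved to 34 [CL12], 32 [Swa16], 17.46 [BPR+18], $7.081+\varepsilon$ [KLS18] and $6.387+\varepsilon$ [GMZ21]. The LPs in these algorithms depend on the objective and on guesses about an optimal solution. We know of no earlier polynomial size relaxation with bounded gap which avoids this dependence.

For minimum knapsack, the exponentially many knapsack cover inequalities of Carr et al. [CFLP00] give gap 2. Bienstock and McClosky [BM12] obtained small relaxations which depend on the objective. Bazzi et al. [BFHS17] obtained an objective-independent relaxation with gap $2+\varepsilon$ and size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$, using the monotone circuits of Beimel and Weinreb [BW06]. Fiorini, Huynh and Weltge [FHW21] showed how to strengthen any relaxation using a Boolean formula. Together with [BW06], their method gives an exact version of our Lemma 3.2 with quasi-polynomial size.

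We borrow several ideas. The split into large weights and rounded small weights is from [BFHS17], and the use of digits and carries follows [BW06]. The search in Section 5.3 is an instance of the fork problem of Grigni and Sipser [GS95]. Goemans [Goe15] used sorting networks to build extended formulations. Our inequalities resemble cover inequalities for knapsacks with generalized upper bounds [Wol90], where, however, the groups are fixed in advance. The consolidation of clients and the two-coloring in Section 4 come from [CGTS02].

### 1.2 Our Techniques

Give some clients disjoint groups of facilities, and give each of these clients a target amount to spend in its group. If the targets exceed the budget by $\tau$, then the clients fall short of their targets by at least $\tau$ in total. This stays true when each shortfall is capped at $\tau$. We call the result a *group cover inequality*. These inequalities replace the guess in Kumar's algorithm: they allow us to delete expensive assignments *after* solving the LP, while staying within the budget (Lemma 4.1).

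To imply these inequalities, the LP must reason about groups it does not know. It does so by counting the open facilities above each cost level. If the count at some level is smaller than the number of targets reaching that level, then some client falls short, whatever the groups are. The budget is a knapsack constraint on these counts.

We therefore decompose a fractional solution into pieces, each of which has a definite level at which the count is too small. Two lemmas provide such decompositions. The first treats small weights with a sorting network, and also ensures that no level is used too often. The second treats arbitrary weights by locating a relevant digit. The search for this digit conditions on polylogarithmically many bits. To keep the size polynomial we condition on fingerprints of these bits, arranged so that the LP itself certifies that they rarely collide.

Section 2 fixes notation. Section 3 gives the relaxation, assuming the two decomposition lemmas. Section 4 gives the rounding algorithm, and Section 5 proves the lemmas.

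## 2 Preliminaries

The facilities are $\mathcal F=\{1,\dots,n\}$, with integer costs $f_1\ge\dots\ge f_n\ge0$ and $f_1\ge1$. The budget is an integer $B\ge f_n$. There is a set $\mathcal D$ of $m$ clients with demands $d_j\ge0$. Distances $c$ form a metric in which distinct points may be co-located. We seek a nonempty $S\subseteq\mathcal F$ with $f(S)\le B$ which minimizes $\sum_j d_j\,c(j,S)$. We write $a^+=\max(a,0)$, and logarithms are to base 2.

Our constructions are polynomial in $n$, $m$ and the bit length of $(f,B)$. By a theorem of Frank and Tardos [FT87], one can in polynomial time replace $(f,B)$ by nonnegative integers of $O(n^3)$ bits without changing which sets respect the budget. So the size of the final LP can be made polynomial in $n$ and $m$ alone.

Every polytope below lies in a unit cube and is given by a linear system, possibly with auxiliary variables. For a polytope $P$, let
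$$\operatorname{cone}(P)=\{(\lambda,\lambda v):\lambda\ge0,\ v\in P\}.$$
For $u=(\lambda,\lambda v)$ we call $|u|=\lambda$ the *mass*, and write $u[z]=\lambda v_z$ for a coordinate $z$. Thus $0\le u[z]\le|u|$. We put $\hat v=(1,v)$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the maximum norm.

Cones, intersections, projections and convex hulls of unions have descriptions of size polynomial in the given descriptions [Bal98]. Empty members of a union are dropped.

## 3 LP Relaxation

The natural relaxation minimizes $\sum_j d_j\sum_i c(i,j)x(i,j)$ subject to
$$\sum_i x(i,j)=1\quad\forall j,\qquad 0\le x(i,j)\le y_i\le1\quad\forall i,j,\qquad \sum_i f_iy_i\le B. \tag{3.1}$$
An *integral solution* is a 0/1 point of (3.1).

### 3.1 The knapsack polytope is not enough

Let $P_{\rm hull}$ consist of the points of (3.1) for which $y\in\operatorname{conv}\{\mathbf 1_S:f(S)\le B\}$.

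**Proposition 3.1.** *For all integers $s\ge1$ and $N\ge2$, there is an instance with $n=2sN$ facilities on which $P_{\rm hull}$ has gap at least $N/2$ after $\lfloor s/4\rfloor$ rounds of the Sherali–Adams hierarchy [SA90].*

*Proof:* Take $s$ light sites and $s$ heavy sites, at distance 1 from each other. Each site holds one client of unit demand and $N$ facilities. Light facilities cost 1, heavy ones cost $W=sN$, and $B=sW+s-1$. Every solution leaves some site without a facility, so the optimum is at least 1.

Consider the following random 0/1 point. Each site independently opens one uniformly random facility for its client. Then, with probability $2/N$, a uniformly random heavy site is shut, and its client uses the open facility of the first light site. The expected connection cost is $2/N$.

It suffices to show that the mean lies in $P_{\rm hull}$ after conditioning on the values of any set of at most $s/4$ variables. The moments of the distribution then form a Sherali–Adams solution. Only the condition on $y$ needs checking.

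The conditioned variables mention at most $s/2$ sites. Their values are the same whether no site is shut or an unmentioned heavy site is shut. Hence the conditional probability that some site is shut is at least $1/N$.

Choose an unmentioned light site. Each of its facilities has conditional mean $1/N$. Modify $y$ by opening all of them if a heavy site is shut, and none of them otherwise. The modified vector always respects the budget, and its mean dominates the conditional mean of $y$. The claim follows because the knapsack polytope is closed downwards. ∎

### 3.2 Group cover inequalities

A *group system* consists of a set $J\subseteq\mathcal D$ and pairwise disjoint sets $E(j)\subseteq\mathcal F$, $j\in J$. Put $w(i,j)=f_i$ if $i\in E(j)$, and $w(i,j)=0$ otherwise. Choose targets $r_j\in\{0,f_1,\dots,f_n\}$ with $\tau=\sum_{j\in J}r_j-B>0$. The corresponding *group cover inequality* is
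$$\sum_{j\in J}\sum_{i\in\mathcal F}\min\{\tau,(r_j-w(i,j))^+\}\;x(i,j)\ \ge\ \tau. \tag{3.2}$$

It is valid for integral solutions. Indeed, if $j$ is assigned to $i(j)$, then disjointness gives $\sum_j w(i(j),j)\le B$. So the shortfalls $(r_j-w(i(j),j))^+$ sum to at least $\tau$, and capping each at $\tau$ preserves this.

**Theorem 3.1.** *Given $f$, $B$, $m$ and $\varepsilon\in(0,1)$ with $1/\varepsilon$ an integer, one can construct, in time polynomial in $n$, $m$, $1/\varepsilon$ and the bit length of $(f,B)$, a polytope $Q_\varepsilon$ with the following properties. It is contained in (3.1) and contains every integral solution. Each of its points satisfies every inequality (3.2) with the right side replaced by $(1-\varepsilon)\tau$.*

Singleton groups give the following special case.

**Corollary 3.1.** *Minimum knapsack has an objective-independent relaxation of size polynomial in the input and $1/\varepsilon$, with gap at most $2/(1-\varepsilon)$ for nonnegative costs.*

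*Proof:* Let the items have sizes $s_i$ and let the requirement be $R$. Create a facility of cost $s_i$ and a client for each item, and one more facility of cost 0. Put $B=\sum_i s_i-R$, and let $1-x(i,i)$ indicate that item $i$ is chosen. Every feasible set of items arises from an integral solution.

For a set $A$ with $s(A)<R$, let $J$ be its complement, $E(i)=\{i\}$ and $r_i=s_i$. Then (3.2) is the knapsack cover inequality of $A$. If a nonnegative vector satisfies all knapsack cover inequalities, then twice that vector dominates a convex combination of feasible sets [CFLP00]. Apply this to the LP solution divided by $1-\varepsilon$. ∎

The proof of Theorem 3.1 uses two lemmas. In both, $P$ is a polytope, $z_1,\dots,z_M$ are some of its coordinates, and $g_1,\dots,g_M,b$ are nonnegative integers.

**Lemma 3.1.** *In time polynomial in the input and in $\sum_e g_e$, one can construct a polytope $\mathtt{Sort}(P,g,b)\subseteq P$ which contains all 0/1 points of $P$ with $g\cdot z\le b$ and has the following property. For each of its points $v$ and each $A\subseteq[M]$ with $g(A)>b$, there are $u_e\in\operatorname{cone}(P)$, $e\in A$, such that*
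$$u_e[z_e]=0,\qquad u_e\le g_e\hat v,\qquad \sum_{e\in A}u_e=(g(A)-b)\,\hat v .$$

**Lemma 3.2.** *Let $\eta\in(0,1)$. In time polynomial in $1/\eta$ and the input, with $g$ and $b$ written in binary, one can construct a polytope $\mathtt{Cover}(P,g,b)\subseteq P$ which contains all 0/1 points of $P$ with $g\cdot z\le b$ and has the following property. For each of its points $v$ and each $A\subseteq[M]$ with $g(A)>b$, there are $u_e\in\operatorname{cone}(P)$, $e\in A$, such that*
$$u_e[z_e]=0,\qquad \Big\|\hat v-\sum_{e\in A}u_e\Big\|\le\eta .$$

Neither polytope depends on $A$.

### 3.3 A compact formulation

Put $f_{n+1}=0$ and $g_t=f_t-f_{t+1}$. Call $t\in[n]$ a *level* if $g_t>0$. For a level $t$, the facilities of cost at least $f_t$ are exactly $1,\dots,t$. With $N_t=y_1+\dots+y_t$, we have $\sum_i f_iy_i=\sum_t g_tN_t$.

For each level $t$, each $h\in\{0,\dots,n\}$ and each $k\in[m]$, we introduce new variables. The variable $p(t,h)$ stands for the event $N_t=h$, and $z(t,k)$ for the event $N_t\ge k$. The vectors $x^{t,h},y^{t,h}$ stand for $x,y$ multiplied by $p(t,h)$. Let $P_0$ be the polytope in all these coordinates defined by (3.1) and
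$$\sum_h p(t,h)=1,\qquad \sum_h x^{t,h}=x,\qquad \sum_h y^{t,h}=y,\qquad z(t,k)=\sum_{h\ge k}p(t,h),$$
$$\sum_i x^{t,h}(i,j)=p(t,h),\qquad 0\le x^{t,h}(i,j)\le y^{t,h}_i\le p(t,h),\qquad \sum_{i\le t}y^{t,h}_i=h\,p(t,h).$$
Every integral solution extends to a 0/1 point of $P_0$, and this point satisfies $\sum_{t,k}g_t\,z(t,k)\le B$.

Let $T$ range over the powers of two in $[1,2mf_1]$, and put $\mu=\varepsilon T/(2nm)$. Call a level *wide* if $g_t\ge T$, and *narrow* otherwise. Define two weight vectors on the coordinates $z(t,k)$:

- $g^{\rm wide}$ equals $g_t$ on wide levels and 0 on narrow levels;
- $g^{\rm nar}$ equals $\lfloor g_t/\mu\rfloor$ on narrow levels and 0 on wide levels.

The entries of $g^{\rm nar}$ sum to at most $2(nm)^2/\varepsilon$. For each integer $\beta$ between 0 and this bound with $\mu\beta\le B$, let
$$P(T,\beta)=\mathtt{Sort}(P_0,g^{\rm nar},\beta)\ \cap\ \mathtt{Cover}\big(P_0,g^{\rm wide},\lfloor B-\mu\beta\rfloor\big),$$
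where $\eta=\varepsilon/(nm+1)$. We define $Q_\varepsilon$ as the projection to $(x,y)$ of
$$\bigcap_T\ \operatorname{conv}\bigcup_\beta P(T,\beta).$$
It can be constructed in polynomial time. It contains every integral solution, as one sees by taking $\beta=g^{\rm nar}\cdot z$ for each $T$.

Now fix an inequality (3.2). Let $n_t$ be the number of $j\in J$ with $r_j\ge f_t$. Say that a pair $(i,j)$, with $j\in J$, *crosses* level $t$ if $w(i,j)<f_t\le r_j$. Telescoping gives
$$\sum_t g_tn_t=B+\tau,\qquad (r_j-w(i,j))^+=\sum_{t\text{ crossed by }(i,j)}g_t. \tag{3.3}$$

Call the pair *long* if $r_j-w(i,j)\ge\tau$, and *short* otherwise. Define the following linear functions on $\operatorname{cone}(P_0)$:
$$\Lambda=\sum_{\text{long }(i,j)}x(i,j),\qquad \Gamma=\sum_{\text{short }(i,j)}(r_j-w(i,j))^+x(i,j),\qquad \sigma_{t,h}=\sum_{\substack{\text{short }(i,j)\\ \text{crossing }t}}x^{t,h}(i,j).$$
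The left side of (3.2) is $\tau\Lambda+\Gamma$.

**Claim 3.1.** *If $u\in\operatorname{cone}(P_0)$ has $u[z(t,k)]=0$ for some $k\le n_t$, then*
$$|u|\le\Lambda(u)+\sum_{h<k}\frac{\sigma_{t,h}(u)}{n_t-h}.$$

*Proof:* Evaluate all variables at $u$, and fix $h<k$. The $n_t$ clients with $r_j\ge f_t$ have total assignment $n_t\,p(t,h)$ in $x^{t,h}$. If a pair $(i,j)$ with such a client does not cross $t$, then $i\in E(j)$ and $i\le t$. Since the groups are disjoint, these pairs carry at most $\sum_{i\le t}y_i^{t,h}=h\,p(t,h)$.

So the crossing pairs carry at least $(n_t-h)\,p(t,h)$. As $n_t-h\ge1$,
$$p(t,h)\le\sum_{\text{long }(i,j)}x^{t,h}(i,j)+\frac{\sigma_{t,h}}{n_t-h}.$$
Sum over $h<k$, and use $|u|=\sum_{h<k}p(t,h)$. ∎

**Proof of Theorem 3.1:** Since $1\le\tau\le mf_1$, we can choose $T$ with $\tau\le T<2\tau$. Then $nm\mu\le\varepsilon\tau$. By convexity, it is enough to prove $\tau\Lambda+\Gamma\ge(1-\varepsilon)\tau$ at each point $v$ of each $P(T,\beta)$. Let $A=\{(t,k):k\le n_t\}$.

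First suppose that $g^{\rm wide}(A)>B-\mu\beta$. Apply Lemma 3.2 to the elements of $A$ on wide levels. By (3.3), a pair which crosses a wide level is long. So Claim 3.1 gives $|u_e|\le\Lambda(u_e)$ for every vector produced by the lemma. Summing, we get $1-\eta\le\Lambda(\hat v)+nm\eta$, that is, $\Lambda(\hat v)\ge1-\varepsilon$.

Otherwise, (3.3) shows that $\sum_{t\text{ narrow}}g_tn_t\ge\tau+\mu\beta$. Hence
$$\tau':=g^{\rm nar}(A)-\beta\ \ge\ \frac\tau\mu-nm\ \ge\ (1-\varepsilon)\frac\tau\mu\ >\ 0 .$$
Lemma 3.1 gives vectors $u_{t,k}\le(g_t/\mu)\hat v$, for $(t,k)\in A$, which sum to $\tau'\hat v$. Apply Claim 3.1 to each and add:
$$\tau'\ \le\ \tau'\Lambda(\hat v)+\sum_t\frac{g_t}{\mu}\sum_{k\le n_t}\sum_{h<k}\frac{\sigma_{t,h}(\hat v)}{n_t-h}.$$
Each $h<n_t$ occurs for exactly $n_t-h$ values of $k$. So, by (3.3) and $\sum_hx^{t,h}=x$, the last term is at most $\Gamma(\hat v)/\mu$. Dividing by $\tau'$ gives
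$$1\le\Lambda(\hat v)+\frac{\Gamma(\hat v)}{(1-\varepsilon)\tau},$$
which implies the desired inequality. ∎

## 4 Rounding a fractional solution

In this section, $\varepsilon=1/50$. Given a metric, demands and a point $(x,y)\in Q_\varepsilon$, put
$$\Delta(j)=\sum_i c(i,j)x(i,j),\qquad Z=\sum_j d_j\Delta(j).$$

**Theorem 4.1.** *One can find in polynomial time a set $S$ with $f(S)\le B$ and $\sum_j d_j\,c(j,S)\le21Z$.*

Together with Theorem 3.1 and the preprocessing in Section 2, this gives the main result.

**Corollary 4.1.** *From the opening costs, the budget and the number of clients, one can construct in polynomial time an LP relaxation of size polynomial in $n$ and $m$ whose integrality gap is at most 21 for every metric and all nonnegative demands.*

### 4.1 Modifying the LP solution

**(i) Consolidating clients:** Scan the clients in nondecreasing order of $\Delta$. If an earlier *center* lies within distance $8.5\Delta(j)$ of $j$, move the demand of $j$ to it. Otherwise make $j$ a center. Let $J$ be the set of centers, and let $D_j$ be the total demand at center $j$. Moving the demands costs at most $8.5Z$, and
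$$\sum_{j\in J}D_j\Delta(j)\le Z. \tag{4.1}$$

Let $\mathtt{near}(j)$ be the center closest to $j$ other than $j$ itself, with ties broken by a fixed order on unordered pairs. Put $\gamma_j=c(j,\mathtt{near}(j))$ and
$$E(j)=\{i:c(i,j)<\gamma_j/2\}.$$
If there is only one center, put $\gamma_j=\infty$. The sets $E(j)$ are disjoint, so they form a group system. Since $\gamma_j>8.5\Delta(j)$, Markov's inequality gives
$$\sum_{i\notin E(j)}x(i,j)\le4/17. \tag{4.2}$$

**(ii) Removing expensive assignments:** This is the only step which uses the group cover inequalities.

**Lemma 4.1.** *Fix a group system, and call an arbitrary set of pairs $(i,j)$, $j\in J$, bad. Let $\delta$ be their total $x$-value, and suppose that $\theta=1-\delta-\varepsilon>0$. Then one can find $x'$ with $0\le x'\le x/\theta$ which vanishes on bad pairs and satisfies*
$$\sum_i x'(i,j)=1\quad\forall j\in J,\qquad \sum_{j\in J}\sum_i w(i,j)x'(i,j)\le B .$$

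*Proof:* Each $j\in J$ has at least $\theta$ units of assignment on pairs which are not bad. Keep the $\theta$ units with the smallest values $w(i,j)$, and divide by $\theta$. This defines $x'$. Let $r_j$ be the largest value $w(i,j)$ which was kept, and let $W=\sum_{j,i}w(i,j)x'(i,j)$.

Suppose that $W>B$. Then $\tau=\sum_jr_j-B\ge W-B>0$, so the targets $r_j$ define an inequality (3.2). Bad pairs contribute at most $\delta\tau$ to its left side. Every other pair with $w(i,j)<r_j$ was kept in full. So the other pairs contribute at most
$$\theta\sum_{j,i}(r_j-w(i,j))\,x'(i,j)=\theta\Big(\sum_jr_j-W\Big)<\theta\tau .$$
The total is less than $(1-\varepsilon)\tau$, contradicting Theorem 3.1. ∎

Declare $(i,j)$ bad if $D_jc(i,j)>2Z$. By (4.1), $\delta\le1/2$; if $Z=0$, then $\delta=0$. Thus $\theta\ge0.48$. Bad pairs contribute at least $2\delta Z$ to (4.1), so
$$\sum_{j\in J}\sum_iD_jc(i,j)x'(i,j)\le\frac{1-2\delta}{1-\delta-\varepsilon}\,Z\le\frac Z{1-\varepsilon}. \tag{4.3}$$
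By (4.2), the value $o_j=\sum_{i\notin E(j)}x'(i,j)$ is at most $4/(17\cdot0.48)<1/2$.

**(iii) Listing the options:** We give each center $j$ a list of options, each with a *price* and a *charge*.

- For each $i\in E(j)$ with $x'(i,j)>0$, it may open $i$, at price $f_i$ and charge $D_jc(i,j)$.
- If $o_j>0$, it may *close*, at price 0 and charge $\frac32D_j\gamma_j$.

The values $x'(i,j)$ and $o_j$ define a distribution $\pi_j$ on the options. The total expected price is at most $B$.

For $i\notin E(j)$ we have $\frac32\gamma_j\le3c(i,j)$. Since $x'$ vanishes on bad pairs, every option has charge at most $6Z$. By (4.3), the total expected charge is at most $3Z/(1-\varepsilon)$.

**(iv) Protecting neighbors:** The edges $\{j,\mathtt{near}(j)\}$ form a forest, so we can color the centers properly with two colors. Let $\pi_j^{\rm in}$ be $\pi_j$ conditioned on not closing, and let $\pi_j^{\rm out}=2\pi_j-\pi_j^{\rm in}$. The latter is a distribution because $o_j\le1/2$.

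Use $\pi^{\rm in}$ on one color class and $\pi^{\rm out}$ on the other. The two ways of doing so average to $\pi$. Hence one of them has expected price at most $B$, and both have expected charge at most $6Z/(1-\varepsilon)$. Fix one with price at most $B$, and call the centers which use $\pi^{\rm in}$ *protected*. Delete the option of closing from their lists.

### 4.2 A smaller LP

Consider the LP which chooses a distribution on the remaining options of each center, so as to minimize the expected charge subject to expected price at most $B$. By step (iv), its value is at most $6Z/(1-\varepsilon)$.

**Proof of Theorem 4.1:** Apart from nonnegativity, this LP has $|J|+1$ constraints. So an optimal vertex is integral, except that one center may mix two options. Give that center the option of smaller price. The total price is then at most $B$, and the total charge is at most $6Z/(1-\varepsilon)+6Z$. Let $S$ be the set of facilities opened.

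If $j$ closes, then $\mathtt{near}(j)$ is protected. It opens a facility within distance $\gamma_{\mathtt{near}(j)}/2\le\gamma_j/2$ of itself, and so $c(j,S)\le\frac32\gamma_j$. Thus $D_jc(j,S)$ is at most the charge of $j$, for every center $j$. Moving the demands back, the cost of $S$ is at most
$$8.5Z+\frac{6Z}{0.98}+6Z\le21Z.\qquad∎$$

Since the polytope does not depend on the objective, it gives further guarantees.

**Corollary 4.2.** *Fix a metric and a point $(x,y)\in Q_{1/50}$.*

*(a) There is a distribution on sets $S$ with $f(S)\le B$ such that $\mathbb E\,c(j,S)\le21\Delta(j)$ for every client $j$.*

*(b) For every $p\ge1$ and all nonnegative demands, some $S$ with $f(S)\le B$ satisfies $\sum_jd_j\,c(j,S)^p\le21^p\sum_{j,i}d_j\,c(i,j)^px(i,j)$.*

*Proof:* If (a) fails, a separating hyperplane gives nonnegative demands which contradict Theorem 4.1.

For (b), run the same algorithm with $\Delta(j)=(\sum_ic(i,j)^px(i,j))^{1/p}$ and $Z=\sum_jd_j\Delta(j)^p$. Call a pair bad if $D_jc(i,j)^p>2Z$, and use the charges $D_jc(i,j)^p$ and $D_j(\frac32\gamma_j)^p$. Inequality (4.2) still holds, and (4.1) and (4.3) hold with $p$-th powers. The final charge is at most $3^p(2/0.98+2)Z\le12.5^pZ$. By Minkowski's inequality, the cost is at most $(8.5+12.5)^pZ$. ∎

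## 5 Decomposing a fractional solution

### 5.1 Small weights

**Proof of Lemma 3.1:** Replace $z_e$ by $g_e$ copies of itself. At the end, we add up the vectors of the copies. So we may assume that all weights are 1. We may also assume that $b<M$, since otherwise we can take $P$ itself.

By [AKS83], one can construct in polynomial time a comparator network of depth $O(\log M)$ which sorts $M$ bits into nonincreasing order. Each comparator has two incoming and two outgoing wires. A *path* is a sequence of wires in which consecutive wires enter and leave a common comparator. Its *view* consists of its own wires and all four wires of each comparator it passes through. The empty set is also a view.

A *labeling* of a view gives a bit to each of its wires. It must be correct at every comparator whose four wires lie in the view, and it must give 0 to every network output numbered above $b$. There are $M^{O(1)}$ views. Each has $O(\log M)$ wires, and hence $M^{O(1)}$ labelings.

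For each view $V$ and labeling $\phi$, introduce a vector $u(V,\phi)\in\operatorname{cone}(P)$. Impose the following constraints.

1. The vector of the empty view is $\hat v$.
2. If $V'\subseteq V$, then $u(V',\phi')$ is the sum of $u(V,\phi)$ over the labelings $\phi$ which extend $\phi'$.
3. If $\phi$ gives 0 to the $e$-th input wire, then $u(V,\phi)[z_e]=0$.

Let $\mathtt{Sort}(P,g,b)$ be the projection to $v$. A 0/1 point of $P$ with $\sum_ez_e\le b$ is feasible: run the network on $z$, and put $\hat v$ on the resulting labeling of each view.

Now fix a feasible solution and a set $A$ with $|A|>b$. Run the network on $\mathbf 1_A$. Call a wire *marked* under a labeling if it carries 1 in this run and is labeled 0.

Consider a comparator whose inputs carry $a$ ones in the run and have $a'$ ones in the labeling. It has $(a-a')^+$ marked outputs and at least this many marked inputs. So, for each comparator and each labeling of its four wires, we can fix a matching of its outputs with its inputs which matches every marked output to a marked input. Call a path, together with a labeling of its view, *faithful* if it follows these matchings.

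Let $U(e,o)$ be the sum of the vectors of all faithful labeled paths from input $e$ to output $o$. We claim that
$$\sum_eU(e,o)=\hat v\quad\text{for each }o,\qquad \sum_oU(e,o)=\hat v\quad\text{for each }e. \tag{5.1}$$

For the first identity, split $\hat v$ according to the label of wire $o$. Whenever the first wire of a current path leaves a comparator, use constraint 2 to split its vector according to the labels of that comparator. The two backward extensions of the path have the same view, and each labeling of this view makes exactly one of them faithful. Continuing in this way produces each faithful labeled path from an input to $o$ exactly once. The second identity follows by extending forwards.

The outputs $o$ with $b<o\le|A|$ are marked under every labeling. A faithful path which ends at such an output has only marked wires, so it starts at an input $e\in A$ labeled 0. Put $u_e=\sum_{b<o\le|A|}U(e,o)$. Constraint 3 gives $u_e[z_e]=0$, and (5.1) gives the other two properties. ∎

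### 5.2 Conditioning on many bits

For a set $I$ of coordinates, a string $a\in\{0,1\}^I$ and a coordinate $z\notin I$, we write $a0$ and $a1$ for the two extensions of $a$ to $I+z$.

**Lemma 5.1.** *Let $P$ be a polytope, $N\ge16$ an integer, and $\mathcal I$ a family of sets of coordinates which contains $\emptyset$. Suppose that the coordinates in these sets are colored with at most $(\log N)^3$ colors, and that no set in $\mathcal I$ repeats a color. In time polynomial in $N$ and the input, one can construct a polytope $P'\subseteq P$ which contains all 0/1 points of $P$ and has the following property. For every $v\in P'$ there are vectors $u(I,a)\in\operatorname{cone}(P)$, for $I\in\mathcal I$ and $a\in\{0,1\}^I$, such that:*

*(a) the vector for $I=\emptyset$ is $\hat v$;*

*(b) for $z\in I$, the numbers $u(I,a)[z]$ and $a_z|u(I,a)|$ differ by at most $1/N$;*

*(c) if $I,I+z\in\mathcal I$ and $z\notin I$, then $\|u(I,a)-u(I+z,a0)-u(I+z,a1)\|\le2/N$.*

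*Proof:* We build the proof of the Schwartz–Zippel lemma [Sch80, Zip79] into the LP. Put $K=\lceil\sqrt{\log N}\rceil$ and $R=\lceil\log N/\log K\rceil$, and choose a prime $q\in[6K^2,12K^2]$. Both $q^R$ and $q^K$ are $N^{O(1)}$.

*Fingerprints.* Regard the coordinates as indeterminates over $\mathbb F_q$. A *form* is a linear form in them. Identify the colors with distinct vectors in $\{0,\dots,K-1\}^6$, and let $\chi(z)$ be the color of $z$. Define
$$F_I(X_1,\dots,X_6)=\sum_{z\in I}z\,X^{\chi(z)} .$$
A *seed* is a tuple $\omega=(\omega_1,\dots,\omega_R)$ of points of $\mathbb F_q^6$. Let $H(I,\omega)$ be the span of the forms $F_I(\omega_1),\dots,F_I(\omega_R)$.

Fix $z\in I$ with $\chi(z)=(e_1,\dots,e_6)$, and a point $\xi\in\mathbb F_q^6$. For $s=1,\dots,6$, let $G_s(X_s)$ be the coefficient of $X_{s+1}^{e_{s+1}}\cdots X_6^{e_6}$ in $F_I(\xi_1,\dots,\xi_{s-1},X_s,\dots,X_6)$. It is a polynomial of degree less than $K$ whose coefficients are forms, and it does not depend on $\xi_s,\dots,\xi_6$.

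Put $\psi_0=z$ and $\psi_s=G_s(\xi_s)$. Then $\psi_6=F_I(\xi)$, and $\psi_{s-1}$ is the coefficient of $X_s^{e_s}$ in $G_s$. For $s=1$, this uses that $I$ repeats no color.

*The LP.* For each $I\in\mathcal I$, $z\in I$, seed $\omega$ and $r\in[R]$, define the *view* $V(I,z,\omega,r)$. It is the span of $H(I,\omega)$ and of the coefficients of $G_1,\dots,G_6$ for $\xi=\omega_r$. It contains $z$ and has dimension at most $R+6K$.

For each view $V$ and each linear map $\phi:V\to\mathbb F_q$, introduce a vector $\nu(V,\phi)\in\operatorname{cone}(P)$. Summing over the maps with a given restriction defines *marginals* on every subspace of $V$. Impose the following constraints.

1. The vectors of each view sum to $\hat v$.
2. Any two views have the same marginals on their intersection.
3. For $V=V(I,z,\omega,r)$, the vector $\nu(V,\phi)$ is zero unless $\phi(z)\in\{0,1\}$, and in that case $\nu(V,\phi)[z]=\phi(z)\,|\nu(V,\phi)|$.

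Let $P'$ be the set of $v\in P$ for which this system is feasible. The system has polynomial size. A 0/1 point $v$ of $P$ is feasible: in each view, put $\hat v$ on the map which evaluates forms at $v$.

By constraint 2, the marginal $\nu(U,\phi)$ is well defined for every subspace $U$ of a view. The masses of these vectors form a probability distribution on the linear maps $\phi:U\to\mathbb F_q$. Let $\phi_a$ denote evaluation at $a$, and define
$$u(I,a)=\mathbb E_\omega\ \nu(H(I,\omega),\phi_a),$$
where $\omega$ is uniform. Since $H(\emptyset,\omega)=\{0\}$, property (a) holds.

*Property (b).* Say that a form *agrees* if $\phi$ and $\phi_a$ take the same value on it. Let $p_r$ be the probability, averaged over $\omega$, that $z$ disagrees while $F_I(\omega_1),\dots,F_I(\omega_r)$ all agree. By constraint 3, the difference in (b) equals $p_R$.

Consider the event defining $p_r$ in the view $V(I,z,\omega,r)$. There $\psi_0$ disagrees and $\psi_6$ agrees. So for some $s$ the following event $\mathcal E_s$ occurs: the event defining $p_{r-1}$ holds, $\psi_{s-1}$ disagrees, and $\psi_s$ agrees.

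Fix all of $\omega$ except the $s$-th entry $\xi_s$ of $\omega_r$. The event $\mathcal E_s$ is determined by $\xi_s$ and the restriction of $\phi$ to
$$U=\operatorname{span}\{z,\ F_I(\omega_1),\dots,F_I(\omega_{r-1}),\ \text{the coefficients of }G_s\}.$$
This subspace does not depend on $\xi_s$, and hence neither does the distribution of the restriction. If $\psi_{s-1}$ disagrees, then applying $\phi-\phi_a$ to the coefficients of $G_s$ gives a nonzero polynomial of degree less than $K$. The form $\psi_s$ agrees only if $\xi_s$ is a root of this polynomial.

So $\mathcal E_s$ has average probability at most $(K/q)\,p_{r-1}$. It follows that $p_r\le(6K/q)\,p_{r-1}\le p_{r-1}/K$, and $p_R\le K^{-R}\le1/N$.

*Property (c).* The forms $F_{I+z}(\omega_r)$ and $F_I(\omega_r)$ differ by a multiple of $z$. So adding $z$ to $H(I,\omega)$ or to $H(I+z,\omega)$ gives the same subspace $U$, which lies in $V(I+z,z,\omega,1)$. By constraint 3,
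$$\nu(H(I,\omega),\phi_a)=\nu(U,\phi_{a0})+\nu(U,\phi_{a1}).$$
For $\beta\in\{0,1\}$, the vector $\nu(H(I+z,\omega),\phi_{a\beta})$ equals $\nu(U,\phi_{a\beta})$ plus terms with $\phi(z)\ne\beta$. By the proof of (b), these terms have average total mass at most $1/N$. This proves (c). ∎

### 5.3 Arbitrary weights

We now prove Lemma 3.2. We may assume that $M\ge2$, by repeating a coordinate with weight 0. Put $\kappa=\lceil\log(M+2)\rceil$. Let $L=\kappa^h$, where $h\ge1$ is least such that $M^L$ exceeds $b$ and every $g_e$. Then $L$ is polynomial in the input size.

Write all these numbers with $L$ digits in base $M$, most significant digit first. Let $b^{(\ell)}$ be the $\ell$-th digit of $b$, and let $g^{(\ell)}$ be the vector of $\ell$-th digits of the weights. For $z\in\{0,1\}^M$ and $0\le\ell\le L$, define
$$\rho_\ell(z)=\Big\lfloor\frac b{M^{L-\ell}}\Big\rfloor-\sum_e\Big\lfloor\frac{g_e}{M^{L-\ell}}\Big\rfloor z_e .$$
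Then $\rho_0=0$, $\rho_L(z)=b-g\cdot z$, and
$$\rho_\ell(z)=M\rho_{\ell-1}(z)+b^{(\ell)}-g^{(\ell)}\cdot z. \tag{5.2}$$

If $g\cdot z\le b$, then every $\rho_\ell(z)$ is nonnegative. In this case put $s_\ell(z)=\min(\rho_\ell(z),M)$.

If $g(A)>b$, then every $\rho_\ell(\mathbf 1_A)$ is at most $M-1$, because each floor loses less than 1. In this case put $t_\ell=\max(\rho_\ell(\mathbf 1_A),-1)$. Note that $t_0=0$ and $t_L=-1$.

For $\ell\in[L]$ and $s,s'\in\{0,\dots,M\}$, consider the inequalities
$$g^{(\ell)}\cdot z\le Ms+b^{(\ell)}-s'\qquad\text{(present if }s<M), \tag{5.3}$$
$$g^{(\ell+1)}\cdot z\le Ms'+b^{(\ell+1)}\qquad\text{(present if }s'<M\text{ and }\ell<L). \tag{5.4}$$
By (5.2), they hold for every 0/1 vector $z$ with $g\cdot z\le b$, $s_{\ell-1}(z)=s$ and $s_\ell(z)=s'$.

Their coefficients are less than $M$, so Lemma 3.1 applies to them in polynomial time. Let $C(\ell,s,s')$ be the intersection of $P$ with the $\mathtt{Sort}$ polytopes of the inequalities which are present. If one of these has a negative right side, let $C(\ell,s,s')$ be empty.

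**Claim 5.1.** *Suppose that $g(A)>b$, $s=t_{\ell-1}$ and $s'\ne t_\ell$. Then $\mathbf 1_A$ violates one of the inequalities present among (5.3) and (5.4).*

*Proof:* We have $0\le s=\rho_{\ell-1}(\mathbf 1_A)<M$, so (5.3) is present. If $s'>t_\ell$, then $s'>\rho_\ell(\mathbf 1_A)$, and (5.2) shows that (5.3) is violated.

If $s'<t_\ell$, then $s'+1\le\rho_\ell(\mathbf 1_A)<M$ and $\ell<L$. So (5.4) is present, and
$$g^{(\ell+1)}(A)=M\rho_\ell(\mathbf 1_A)+b^{(\ell+1)}-\rho_{\ell+1}(\mathbf 1_A)\ge M(s'+1)+b^{(\ell+1)}-(M-1).$$
This exceeds the right side of (5.4). ∎

**Proof of Lemma 3.2:** Encode the values $-1,\dots,M$ by distinct strings of $\kappa$ bits. Add *blocks* $0,\dots,L$, each consisting of $\kappa$ new coordinates in $[0,1]$. Let $C^+(\ell,s,s')$ consist of the points whose old coordinates lie in $C(\ell,s,s')$ and whose blocks $\ell-1$ and $\ell$ are the codes of $s$ and $s'$. Put
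$$P^+=\bigcap_{\ell=1}^L\ \operatorname{conv}\bigcup_{s,s'}C^+(\ell,s,s'),$$
where only $s=0$ is allowed for $\ell=1$. Every 0/1 point of $P$ with $g\cdot z\le b$ extends to a 0/1 point of $P^+$, by writing $s_\ell(z)$ in block $\ell$.

*The search tree.* Given $A$ with $g(A)>b$, consider the following binary decision tree on the new coordinates. It starts with the interval $[0,L]$ and works in $h$ stages. In each stage it divides the current interval into $\kappa$ equal parts. It reads the blocks at the $\kappa-1$ interior division points from left to right, bit by bit, and compares block $\ell$ with the code of $t_\ell$. At the first mismatch, it moves to the part which ends at that division point. If there is no mismatch, it moves to the last part.

A leaf has an interval $[\ell-1,\ell]$. By induction over the stages:

- either $\ell=1$, or block $\ell-1$ was read completely and matched the code of $t_{\ell-1}$;
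- either $\ell=L$, or some bit of block $\ell$ was read and differed from the code of $t_\ell$.

Each stage has at most $\kappa^2$ outcomes. So the tree has at most $L^2$ leaves, and fewer than $L^2$ internal nodes.

Let $\mathcal I$ consist of the sets of coordinates read on the way from the root to a node. The next coordinate to be read depends only on the pattern of matches and mismatches so far. Therefore $\mathcal I$ *does not depend on $A$*.

A block $\ell$ with $0<\ell<L$ can be read in only one stage, and as only one of the division points. Both are determined by the last nonzero digit of $\ell$ in base $\kappa$ and its position. Color each coordinate by this stage, this division point and its position in the block. There are at most $h\kappa^2$ colors, and no set in $\mathcal I$ repeats one.

Apply Lemma 5.1 to $P^+$ and $\mathcal I$, with $N=\lceil2^\kappa(\kappa+3)L^2/\eta\rceil$. This is allowed because $h,\kappa\le\log N$. Define $\mathtt{Cover}(P,g,b)$ as the projection of the resulting polytope to the old coordinates. It is constructed in polynomial time, lies in $P$, and contains the required 0/1 points.

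*The decomposition.* Fix a point of this polytope, lift it to a point $v^+$ before the projection, and fix $A$. Each node of the tree specifies a set $I\in\mathcal I$ and the string $a$ of values read. Give it the vector $u(I,a)$. By properties (a) and (c), the vectors of the leaves sum to $\hat v^+$ up to an error of $2L^2/N$.

Consider a leaf with interval $[\ell-1,\ell]$. Its vector lies in $\operatorname{cone}(P^+)$, so it is a sum of terms from the cones of the polytopes $C^+(\ell,s,s')$. In each term, blocks $\ell-1$ and $\ell$ are integral. Property (b) therefore bounds the mass of the terms which contradict any one bit read in these blocks by $1/N$. Hence:

- the terms with $s\ne t_{\ell-1}$ have total mass at most $\kappa/N$, and there are none if $\ell=1$;
- the terms with $s'=t_\ell$ have total mass at most $1/N$, and there are none if $\ell=L$.

Discard these terms at every leaf. The total error is now at most $(\kappa+3)L^2/N\le\eta$.

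Project the remaining terms to the old coordinates. By Claim 5.1, each lies in the cone of a $\mathtt{Sort}$ polytope whose inequality is violated by $\mathbf 1_A$. By Lemma 3.1 and scaling, it is a sum of vectors in $\operatorname{cone}(P)$, each with $z_e=0$ for some $e\in A$. Collecting these vectors by $e$ gives the required $u_e$. ∎
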